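# Inertial subgradient extragradient implicit rules for hierarchical variational inequalities with non-Lipschitz asymptotically pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, we consider a Lipschitz, strongly monotone hierarchical variational inequality (HVI) with three consistent constraints: a system of generalized equilibrium problems, a pseudomonotone variational inequality, and a common fixed-point problem for countably many nonexpansive mappings and one further mapping $S$. Ceng et al. (2024) proved strong convergence of two implicit rules when $S$ is asymptotically nonexpansive and the iterates satisfy two additional conditions. Keeping their hypotheses on the other constraints, we allow $S$ to be asymptotically pseudocontractive, with no Lipschitz condition on $S$ or its powers and no condition on the iterates. Our first rule contains both of theirs. Under explicit parameter conditions it converges strongly whenever $S$ is uniformly continuous on bounded sets. Our second rule, with suitably chosen exponents and weights, needs only continuity and admits countably many such mappings. We also prove that every uniformly continuous asymptotically pseudocontractive self-mapping of a nonempty bounded closed convex subset of a Hilbert space has a fixed point.

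## 1. Introduction

Let $H$ be a real Hilbert space, and let $C,D\subset H$ be nonempty, closed and convex. Given $\kappa\in[0,1]$, we call $S:D\to D$ *asymptotically $\kappa$-pseudocontractive* if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ such that, for all $x,y\in D$ and $n\ge1$,
$$\|S^nx-S^ny\|^2\le(1+2\theta_n)\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2. \tag{1}$$
The case $\kappa=0$ gives the asymptotically nonexpansive mappings of Goebel and Kirk [10]. For $\kappa<1$ one obtains the asymptotically strict pseudocontractions, whose powers have a common Lipschitz constant [11]. The weakest case, $\kappa=1$, is equivalent to
$$\langle S^nx-S^ny,x-y\rangle\le(1+\theta_n)\|x-y\|^2. \tag{2}$$
These are the *asymptotically pseudocontractive* mappings of Schu [16]. The one-sided bound (2) does not imply Lipschitz continuity.

The bifunctions $\Theta:C\times C\to\mathbb R$ in this paper satisfy, for all $u,v,w\in C$:

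- (H1) $\Theta(v,v)=0$;
- (H2) $\Theta(v,w)+\Theta(w,v)\le0$;
- (H3) $\limsup_{\lambda\downarrow0}\Theta((1-\lambda)v+\lambda u,w)\le\Theta(v,w)$;
- (H4) $\Theta(v,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1** ([1, 8]). *For $r>0$ and $u\in H$, exactly one point $v=T_r^\Theta u$ of $C$ satisfies $\Theta(v,w)+r^{-1}\langle w-v,v-u\rangle\ge0$ for all $w\in C$. The mapping $T^\Theta_r$ is firmly nonexpansive.*

For $A:H\to H$, the variational inequality problem (VIP) has the solution set
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The system of generalized equilibrium problems (SGEP) of Ceng and Yao [6] asks for $(\bar x,\bar y)\in C\times C$ with
$$\begin{cases}\Theta_1(\bar x,x)+\langle B_1\bar y,x-\bar x\rangle+\mu_1^{-1}\langle \bar x-\bar y,x-\bar x\rangle\ge0&\forall x\in C,\\ \Theta_2(\bar y,y)+\langle B_2\bar x,y-\bar y\rangle+\mu_2^{-1}\langle \bar y-\bar x,y-\bar y\rangle\ge0&\forall y\in C.\end{cases}$$

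**Lemma 1.2** ([6]). *Let $B_1,B_2:H\to H$ be inverse-strongly monotone with constants $\alpha,\beta$, and let $\mu_1\in(0,2\alpha]$ and $\mu_2\in(0,2\beta]$. Then*
$$G=T^{\Theta_1}_{\mu_1}(I-\mu_1B_1)T^{\Theta_2}_{\mu_2}(I-\mu_2B_2)$$
*is nonexpansive. A pair $(\bar x,\bar y)$ solves the SGEP exactly when $\bar x\in\mathrm{Fix}(G)$ and $\bar y=T^{\Theta_2}_{\mu_2}(I-\mu_2B_2)\bar x$.*

Building on [3, 5], Ceng et al. [4] studied the HVI
$$\text{find }x^*\in\Omega\text{ such that }\langle(\mu F-f)x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega. \tag{3}$$
Here $\Omega=\mathrm{Fix}(S)\cap\bigcap_{k\geq1}\mathrm{Fix}(S_k)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A)$, the $S_k$ are nonexpansive, and $S$ is asymptotically nonexpansive. Their rules obtain a point $z_n$ from an inertial step, an implicit Mann step for $G$, and the subgradient extragradient step of [7]. They then take either
$$t_n=\nu x_n+(1-\nu)z_n\qquad\text{or}\qquad t_n=\nu z_n+(1-\nu)S^nt_n,$$
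and finish with a hybrid steepest-descent step [20] at $S^nt_n$. Theorems 3.5 and 3.8 of [4] state that, under their standing hypotheses, $x_n\to x^*$ if and only if
$$S^nx_n-S^{n+1}x_n\to0\quad\text{and}\quad\sup_n\|x_n-x_{n-1}\|<\infty. \tag{4}$$

The theory of the larger class (2) has been built on the assumption that all the powers $S^n$ have a common Lipschitz constant. Under this assumption, Schu [16] proved a convergence theorem for completely continuous mappings. Zhou [22] proved convexity of $\mathrm{Fix}(S)$, demiclosedness of $I-S$, and strong convergence of a hybrid projection method. His fixed-point theorem also assumes uniform asymptotic regularity. The common Lipschitz constant is retained in [15, 21]. Implicit iterations for this class were studied in [14]. We know of no earlier strong convergence theorem that covers all continuous, or even all uniformly continuous, mappings satisfying (2).

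We obtain three results. The first two assume $\Omega\neq\emptyset$ and conditions (r1)–(r5) of Section 3, which follow from the hypotheses of [4].

1. A rule containing both rules of [4] converges strongly for every $S$ that satisfies (1) and is uniformly continuous on bounded sets (Theorem 3.7). We require $\rho(1+\kappa)\le1$ for the weight $\rho$ of its implicit step, and an explicit bound on $\limsup\theta_n/\alpha_n$, where $\alpha_n$ is the descent step size. Conditions (4) are not needed.
2. A second rule converges strongly for any countable family of continuous asymptotically pseudocontractive mappings (Theorem 3.10). Its exponents are chosen from the sequences in (2), and these sequences place no restriction on $\alpha_n$.
3. Under (2), continuity makes $\mathrm{Fix}(S)$ convex. Uniform continuity on bounded sets makes $I-S$ demiclosed at zero, and gives a fixed point when $D$ is bounded (Theorem 3.5).

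The use of two consecutive exponents goes back to Schu [16]. His argument compares $S^n$ at two nearby points, which is where the common Lipschitz constant enters. Our main new tool, Lemma 3.4, avoids that comparison. It shows that the approximate fixed points of the *resolvents* of $I-S^n$ form a convex set invariant under $S$, and applies Minty's device [12] inside that set.

Section 2 collects the tools. Section 3 contains the algorithms and their analysis. Section 4 gives examples, one of which shows that the bound $\rho(1+\kappa)\le1$ cannot be enlarged in Theorem 3.7.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A mapping $T$ is called

- *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;
- *$\tau$-strongly monotone*, with $\tau>0$, if $\langle Tx-Ty,x-y\rangle\ge\tau\|x-y\|^2$;
- *inverse-strongly monotone* with constant $\alpha>0$ if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$;
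- *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$.

We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$ imply $Tz=z$. This holds for nonexpansive $T:H\to H$, and then $\mathrm{Fix}(T)$ is closed and convex [2]. We often use the identity
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2. \tag{5}$$

**Lemma 2.1** (see [4, Lemma 2.8]). *If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{z\in C:\langle Aw,w-z\rangle\ge0\ \forall w\in C\}$. In particular, this set is closed and convex.*

**Lemma 2.2** ([19]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** (Deimling [9]). *Let $T:D\to D$ be continuous, and suppose that $\langle Tx-Ty,x-y\rangle\le k\|x-y\|^2$ on $D$ for some $k<1$. Then $T$ has exactly one fixed point.*

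Let $S_1,S_2,\dots$ be nonexpansive on $H$ and let $\xi_k\in(0,1)$. The $W$-mappings [17] are $W_n=W_{n,1}$, where
$$W_{n,n+1}=I,\qquad W_{n,k}=\xi_kS_kW_{n,k+1}+(1-\xi_k)I\quad(1\le k\le n).$$
They are nonexpansive and fix every common fixed point of the $S_k$.

**Lemma 2.4.** *Let $p\in\bigcap_k\mathrm{Fix}(S_k)$. Then*
$$\|W_nx-p\|^2\le\|x-p\|^2-(1-\xi_1)\|x-W_nx\|^2.$$
*If $n_i\to\infty$, $u_i\rightharpoonup z$ and $u_i-W_{n_i}u_i\to0$, then $z\in\bigcap_k\mathrm{Fix}(S_k)$.*

*Proof.* Put $\delta_k=\|x-p\|^2-\|W_{n,k}x-p\|^2\ge0$ and $a_k=\|x-S_kW_{n,k+1}x\|$. By (5), $\delta_k\ge\xi_k\delta_{k+1}+\xi_k(1-\xi_k)a_k^2$. Hence
$$\delta_1\ge\xi_1\cdots\xi_k(1-\xi_k)a_k^2\qquad(k\le n).$$
Since $\|x-W_{n,k}x\|=\xi_ka_k$, the case $k=1$ gives the first claim. Also $\|x-S_kx\|\le a_k+a_{k+1}$ for $k<n$. For $x=u_i$ and $n=n_i$ we have $\delta_1\to0$. Thus $u_i-S_ku_i\to0$ for each $k$, and demiclosedness applies. ∎

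The next lemma lets us solve the implicit equations for $S$ to any positive tolerance without a Lipschitz constant. Normalized steps of this kind are classical; compare Nevanlinna [13].

**Lemma 2.5.** *Let $\Psi:H\to H$ be continuous and strongly monotone, with $\Psi t^*=0$. For any $u_1\in H$, the iteration*
$$u_{j+1}=u_j-\frac{\Psi u_j}{j\max\{1,\|\Psi u_j\|\}}$$
*satisfies $u_j\to t^*$ and $\Psi u_j\to0$.*

*Proof.* Put $a_j=\langle\Psi u_j,u_j-t^*\rangle\ge0$ and $b_j=\max\{1,\|\Psi u_j\|\}$. Then
$$\|u_{j+1}-t^*\|^2\le\|u_j-t^*\|^2-\frac{2a_j}{jb_j}+\frac1{j^2}.$$
So $\|u_j-t^*\|$ converges and $\sum a_j/(jb_j)<\infty$.

Choose $r>0$ such that $\|\Psi\|\le1$ on the closed ball of radius $r$ about $t^*$. Monotonicity between $u_j$ and the points $t^*+re$ with $\|e\|=1$ gives
$$r\|\Psi u_j\|\le a_j+\|u_j-t^*\|+r.$$
If $\lim\|u_j-t^*\|>0$, then $\liminf a_j>0$ by strong monotonicity, and so $b_j=O(a_j)$. This contradicts the convergence of the series. Hence $u_j\to t^*$, and $\Psi u_j\to0$ by continuity. ∎

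## 3. Main results

The convergence results use the following conditions.

**(r1)** The $S_k:H\to H$ are nonexpansive, and $W_n$ is their $W$-mapping, with $\xi_k\in(0,1)$.

**(r2)** $A:H\to H$ is pseudomonotone and $L$-Lipschitz, and $\|Au\|\le\liminf\|Au_n\|$ whenever $C\ni u_n\rightharpoonup u$.

**(r3)** $\Theta_1,\Theta_2$ satisfy (H1)–(H4), and $B_1,B_2,\mu_1,\mu_2,G$ are as in Lemma 1.2.

**(r4)** $f,F:H\to H$ are Lipschitz, $\mu>0$, and $\Phi:=\mu F-f$ is $\tau$-strongly monotone.

**(r5)** The parameters $\alpha_n,\beta_n\in(0,1)$, $\sigma_n\in(0,1]$ and $\varepsilon_n,e_n\ge0$ satisfy

- (i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (ii) $\varepsilon_n^2/\alpha_n\to0$ and $e_n/\alpha_n\to0$;
- (iii) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (iv) $\limsup\sigma_n<1$.

The set $\Omega_0:=\bigcap_k\mathrm{Fix}(S_k)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A)$ is closed and convex. In the first rule, $S:H\to H$ is continuous and satisfies (1).

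**Algorithm 3.1.** Choose $\gamma>0$, $\nu,\ell\in(0,1)$, $\chi\in[0,1)$, $\rho\in(0,1]$ and $x_0,x_1\in H$. For $n\ge1$, perform the following steps.

*Step 1.* Put $p_n=W_nx_n+\varepsilon_n(W_nx_n-W_nx_{n-1})$ and solve $q_n=\sigma_np_n+(1-\sigma_n)Gq_n$.

*Step 2.* Let $\zeta_n$ be the largest number in $\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which $y_n=P_C(q_n-\zeta_nAq_n)$ satisfies
$$\zeta_n\|Aq_n-Ay_n\|\le\nu\|q_n-y_n\|.$$

*Step 3.* With $C_n=\{y\in H:\langle q_n-\zeta_nAq_n-y_n,y-y_n\rangle\le0\}$, put
$$z_n=P_{C_n}(q_n-\zeta_nAy_n),\qquad v_n=\chi x_n+(1-\chi)z_n.$$

*Step 4.* Find $t_n$ with
$$\|t_n-\rho v_n-(1-\rho)S^nt_n\|\le e_n,$$
and put $s_n=S^nt_n$. For the finitely many $n$ with $(1-\rho)(1+\theta_n)\ge1$, the point $t_n$ may be arbitrary.

*Step 5.* Put $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)s_n$.

Step 1 is well defined by the contraction principle, and Step 4 by Lemma 2.3. If $e_n>0$, Lemma 2.5 completes Step 4 with finitely many evaluations of $S$. For $e_n=0$, the choices $(\chi,\rho)=(\nu,1)$ and $(\chi,\rho)=(0,\nu)$ give Algorithms 3.1 and 3.7 of [4], respectively.

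We first recall the known properties of Steps 2 and 3; see [4, 7, 18].

**Lemma 3.2.** *Assume (r2). Then $\min\{\gamma,\nu\ell/L\}\le\zeta_n\le\gamma$, and every $p\in\mathrm{VI}(C,A)$ satisfies*
$$\|z_n-p\|^2\le\|q_n-p\|^2-(1-\nu)\big(\|q_n-y_n\|^2+\|y_n-z_n\|^2\big). \tag{6}$$
*If $q_n-y_n\to0$ and $y_n\rightharpoonup z$ along a subsequence, then $z\in\mathrm{VI}(C,A)$.*

*Proof.* Every trial step not exceeding $\nu/L$ is accepted, which gives the bounds on $\zeta_n$. Since $p\in C\subset C_n$ and $\langle Ay_n,y_n-p\rangle\ge0$, the projection inequality yields
$$\|z_n-p\|^2\le\|q_n-p\|^2-\|q_n-y_n\|^2-\|y_n-z_n\|^2+2\langle q_n-\zeta_nAy_n-y_n,z_n-y_n\rangle.$$
As $z_n\in C_n$, the last term is at most $2\zeta_n\langle Aq_n-Ay_n,z_n-y_n\rangle\le2\nu\|q_n-y_n\|\|z_n-y_n\|$. This proves (6).

For the last claim, work along the subsequence. We have $z\in C$, and we may assume $Az\ne0$. Then $\liminf\|Ay_n\|>0$ by (r2). Fix $w\in C$. The inequality $\zeta_n\langle Aq_n,w-y_n\rangle\ge\langle q_n-y_n,w-y_n\rangle$ and the Lipschitz continuity of $A$ give
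$$a_n:=\max\{0,\langle Ay_n,y_n-w\rangle\}\to0.$$
The points $w_n=w+a_nAy_n/\|Ay_n\|^2$ tend to $w$ and satisfy $\langle Ay_n,w_n-y_n\rangle\ge0$. Hence $\langle Aw_n,w_n-y_n\rangle\ge0$, and in the limit $\langle Aw,w-z\rangle\ge0$. Apply Lemma 2.1. ∎

The next three statements concern only a continuous mapping $S:D\to D$ satisfying (2). Put $V_m=I-S^m$, so that
$$\langle V_mx-V_my,x-y\rangle\ge-\theta_m\|x-y\|^2. \tag{7}$$
If $\theta_m\le1/4$ and $v\in D$, Lemma 2.3 gives a unique $t\in D$ with $t=\frac12v+\frac12S^mt$. Denote it by $J_mv$, and put
$$R_mv:=v-J_mv=V_mJ_mv.$$
Note that $R_m$ vanishes on $\mathrm{Fix}(S)$.

**Lemma 3.3.** *Let $\theta_m\le1/4$ and $u,v\in D$. Then*
$$(1-2\theta_m)\|J_mu-J_mv\|^2+\|R_mu-R_mv\|^2\le\|u-v\|^2, \tag{8}$$
$$\|R_mu-R_mv\|^2\le\langle R_mu-R_mv,u-v\rangle+2\theta_m\|u-v\|^2, \tag{9}$$
$$\|R_mu\|\le\|u-v\|+2\|V_mv\|. \tag{10}$$
*If $D\ni u_n\rightharpoonup z$, $\|u_n-z\|\le M$ and $\limsup_n\|R_mu_n\|\le\epsilon$, then*
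$$\|R_mz\|\le\epsilon+\sqrt{\epsilon M+2\theta_mM^2}. \tag{11}$$

*Proof.* Put $a=J_mu-J_mv$ and $b=R_mu-R_mv$. Then $a+b=u-v$, and $\langle a,b\rangle\ge-\theta_m\|a\|^2$ by (7). Expanding $\|a+b\|^2$ gives (8). In particular, $R_m$ is nonexpansive and $\|a\|^2\le2\|u-v\|^2$. Now $\|b\|^2=\langle b,u-v\rangle-\langle a,b\rangle$ gives (9).

Applying (7) to $v$ and $J_mv$ gives $\langle V_mv-R_mv,R_mv\rangle\ge-\theta_m\|R_mv\|^2$. Thus $(1-\theta_m)\|R_mv\|\le\|V_mv\|$, and (10) follows because $R_m$ is nonexpansive.

Finally, $z\in D$ and $\langle R_mz,z-u_n\rangle\to0$. So (9) gives $\limsup_n\|R_mz-R_mu_n\|^2\le\epsilon M+2\theta_mM^2$, which implies (11). ∎

**Lemma 3.4.** *Let $m_k$ be positive integers such that $\theta_{m_k}$ and $\theta_{m_k+1}$ are at most $1/4$ and tend to $0$. Consider either of the following settings:*

- *(A) $S$ is continuous, and $\mathcal X$ is the set of constant sequences in $D$;*
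- *(B) $S$ is uniformly continuous on bounded sets, and $\mathcal X$ is the set of bounded sequences in $D$.*

*For $l=0,1$, put $Z_l=\{u=(u_k)\in\mathcal X:R_{m_k+l}u_k\to0\}$. Then:*

*(i) $Z_0$ and $Z_1$ are convex;*

*(ii) $u\in Z_0$ implies $(Su_k)\in Z_0$;*

*(iii) $\liminf_k\langle(u_k-Su_k)-(w_k-Sw_k),u_k-w_k\rangle\ge0$ for all $u,w\in Z_0$;*

*(iv) $u\in Z_0\cap Z_1$ implies $u_k-Su_k\to0$.*

*Proof.* A uniformly continuous mapping on a bounded convex set is bounded. Hence, in both settings, $\mathcal X$ is convex and invariant under termwise application of $S$. In both settings, every $u\in\mathcal X$ also satisfies
$$\lim_{h\downarrow0}\ \sup_k\ \sup\{\|Sy-Su_k\|:y\in D,\ \|y-u_k\|\le h\}=0. \tag{12}$$

(i) Let $u,u'\in Z_l$, $\lambda\in[0,1]$ and $w=\lambda u+(1-\lambda)u'$. The sequence $b_k=R_{m_k+l}w_k$ is bounded, because $R_{m_k+l}$ is nonexpansive. By (9),
$$\|b_k\|^2\le\langle b_k,w_k-u_k\rangle+o(1),\qquad\|b_k\|^2\le\langle b_k,w_k-u'_k\rangle+o(1).$$
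Multiply these inequalities by $\lambda$ and $1-\lambda$ and add them. The inner products cancel, so $b_k\to0$.

(ii) Let $u\in Z_0$ and $t_k=J_{m_k}u_k$. Then
$$u_k-t_k=t_k-S^{m_k}t_k=R_{m_k}u_k\to0.$$
Thus both $t_k-u_k$ and $S^{m_k}t_k-u_k$ tend to zero. Applying $S$ once and using (12), we obtain $St_k-Su_k\to0$ and $S^{m_k+1}t_k-Su_k\to0$. In particular,
$$V_{m_k}(St_k)=St_k-S^{m_k+1}t_k\to0.$$
Now (10), applied to $Su_k$ and $St_k$, gives $R_{m_k}Su_k\to0$. This proves (ii). We have also shown that
$$t_k-u_k\to0,\qquad V_{m_k+1}t_k-(u_k-Su_k)\to0. \tag{13}$$

(iii) Apply (7) with exponent $m_k+1$ to $J_{m_k}u_k$ and $J_{m_k}w_k$, and use (13) for both $u$ and $w$.

(iv) First let $w\in Z_0$ and $u\in Z_1$. The points $t_k'=J_{m_k+1}u_k$ satisfy $t'_k-u_k\to0$ and $V_{m_k+1}t_k'\to0$. Apply (7) with exponent $m_k+1$ to $J_{m_k}w_k$ and $t_k'$. By (13) for $w$,
$$\liminf_k\langle w_k-Sw_k,w_k-u_k\rangle\ge0. \tag{14}$$

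Now let $u\in Z_0\cap Z_1$ and $0<\lambda<1$. By (i) and (ii), the sequence $w_k^\lambda=u_k-\lambda(u_k-Su_k)$ belongs to $Z_0$. Substituting it in (14) and dividing by $-\lambda$ gives
$$\limsup_k\langle w^\lambda_k-Sw^\lambda_k,u_k-Su_k\rangle\le0.$$
The sequence $u_k-Su_k$ is bounded. By (12), $w_k^\lambda-Sw_k^\lambda\to u_k-Su_k$ as $\lambda\downarrow0$, uniformly in $k$. Therefore $\limsup_k\|u_k-Su_k\|^2\le0$. ∎

**Theorem 3.5.** *Let $D\subset H$ be nonempty, closed and convex, and let $S:D\to D$ be continuous and asymptotically pseudocontractive.*

*(a) $\mathrm{Fix}(S)$ is closed and convex.*

*(b) If $S$ is uniformly continuous on bounded sets, then $I-S$ is demiclosed at zero.*

*(c) If $D$ is bounded and $S$ is uniformly continuous, then $\mathrm{Fix}(S)\ne\emptyset$.*

*Proof.* We use Lemma 3.4 with $m_k=k$, for all sufficiently large $k$.

(a) In setting (A), part (iv) identifies $\mathrm{Fix}(S)$ with $Z_0\cap Z_1$, which is convex by (i). Closedness follows from continuity.

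(b) Let $u_n\rightharpoonup z$ and $u_n-Su_n\to0$. Uniform continuity and induction give $V_mu_n\to0$ for each fixed $m$. By (10), $R_mu_n\to0$ for each large $m$. Inequality (11) with $\epsilon=0$ then shows that $R_mz\to0$ as $m\to\infty$. Part (iv) in setting (A) gives $Sz=z$.

(c) Work in setting (B). Fix $v\in D$ and put $\rho_k=\theta_k+1/k$. For large $k$, Lemma 2.3 gives $u_k\in D$ with $u_k=\rho_kv+(1-\rho_k)S^ku_k$. Since $\|V_ku_k\|\le\rho_k\operatorname{diam}D$, inequality (10) shows that $Z_0\ne\emptyset$.

Let $\mathcal U$ be a free ultrafilter on the indices. The ultrapower $\widehat H$ is the Hilbert space of classes of bounded sequences in $H$, with $\langle[u],[w]\rangle=\lim_{\mathcal U}\langle u_k,w_k\rangle$. Let $\widehat Z$ be the closure of the image of $Z_0$. It is nonempty, bounded, closed and convex.

By uniform continuity and (ii), the formula $\widehat S[u]=[(Su_k)]$ defines a uniformly continuous self-mapping of that image. It extends continuously to $\widehat Z$, and the extension is pseudocontractive by (iii). For $\hat v\in\widehat Z$ and $0<\lambda<1$, Lemma 2.3 gives $\hat t\in\widehat Z$ with $\hat t=\lambda\hat v+(1-\lambda)\widehat S\hat t$. Hence
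$$\|\hat t-\widehat S\hat t\|\le\lambda\operatorname{diam}D.$$
On the other hand, $\|\hat u-\widehat S\hat u\|\ge\inf_{x\in D}\|x-Sx\|$ on the image of $Z_0$, and hence on $\widehat Z$. So this infimum is zero. Weak compactness of $D$ and (b) now give a fixed point. ∎

We return to the iteration. The next lemma does not depend on how $s_n$ is produced, so it serves both of our rules.

**Lemma 3.6.** *Assume (r1)–(r5). Let $\Omega\subset\Omega_0$ be nonempty, closed and convex, and let $x^*$ be the unique solution of (3). Suppose that Steps 1, 2, 3 and 5 are performed with points $s_n$ that satisfy, for large $n$,*
$$\|s_n-x^*\|^2\le(1+\tau\alpha_n)\|v_n-x^*\|^2-h_n+o(\alpha_n),\qquad h_n\ge0. \tag{15}$$
*If $x_n\not\to x^*$, then there is an infinite set $\mathcal N$ of indices along which*
$$x_n\rightharpoonup z\in\Omega_0\setminus\Omega,\qquad h_n=O(\alpha_n),$$
*and $v_l-x_n\to0$ and $s_l-x_n\to0$ for both $l=n$ and $l=n-1$.*

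*Proof.* The solution $x^*$ exists and is unique because $P_\Omega(I-\lambda\Phi)$ is a contraction for small $\lambda>0$. All estimates below are for large $n$. Put
$$\Gamma_n=\|x_n-x^*\|^2,\qquad\Delta_n=\|x_n-x_{n-1}\|,\qquad\Lambda_n=\alpha_n(1+\Gamma_n)+\Delta_n^2,$$
$$r_n^2=\|x_n-W_nx_n\|^2+\|p_n-Gq_n\|^2+\|q_n-y_n\|^2+\|y_n-z_n\|^2+\|x_n-s_n\|^2+h_n.$$
We write $o(\Lambda_n)$ for a term bounded by $\Lambda_n$ times a null sequence. Boundedness of $\{x_n\}$ is not assumed.

**Step 1. An estimate before the descent step.** We have $\|p_n-W_nx_n\|\le\varepsilon_n\Delta_n$ and
$$2\varepsilon_n\sqrt{\Gamma_n}\,\Delta_n+\varepsilon_n^2\Delta_n^2\le\Big(\frac{\varepsilon_n}{\sqrt{\alpha_n}}+\varepsilon_n^2\Big)\Lambda_n=o(\Lambda_n).$$
Lemma 2.4 therefore gives
$$\|p_n-x^*\|^2\le\Gamma_n-(1-\xi_1)\|x_n-W_nx_n\|^2+o(\Lambda_n).$$
Apply (5) to the equation for $q_n$, use $\|Gq_n-x^*\|\le\|q_n-x^*\|$, and divide by $\sigma_n$. This yields
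$$\|q_n-x^*\|^2\le\|p_n-x^*\|^2-(1-\sigma_n)\|p_n-Gq_n\|^2.$$
Moreover, $\|v_n-x^*\|^2\le\chi\Gamma_n+(1-\chi)\|z_n-x^*\|^2$. For $w_n=\beta_nx_n+(1-\beta_n)s_n$, identity (5) gives
$$\|w_n-x^*\|^2=\beta_n\Gamma_n+(1-\beta_n)\|s_n-x^*\|^2-\beta_n(1-\beta_n)\|x_n-s_n\|^2.$$
Combining these relations with (6), (15) and (r5), we find $c>0$ such that
$$\|w_n-x^*\|^2\le(1+\tau\alpha_n)\Gamma_n-6c\,r_n^2+o(\Lambda_n). \tag{16}$$

**Step 2. The descent step.** Write $x_{n+1}=w_n-\alpha_ng_n$, where $g_n=\mu Fs_n-f(x_n)$. For some constant $M$,
$$\|g_n-\Phi x_n\|\le Mr_n,\qquad\|\Phi x_n\|\le M\sqrt{1+\Gamma_n},\qquad\|w_n-x_n\|\le r_n.$$
Hence $\alpha_n^2\|g_n\|^2=o(r_n^2+\Lambda_n)$, and
$$|\langle g_n,w_n-x^*\rangle-\langle\Phi x_n,x_n-x^*\rangle|\le Mr_n^2+2Mr_n\sqrt{1+\Gamma_n}.$$
After multiplication by $\alpha_n$, the right side is also $o(r_n^2+\Lambda_n)$, because
$$2\alpha_nr_n\sqrt{1+\Gamma_n}\le\sqrt{\alpha_n}\,(r_n^2+\Lambda_n).$$
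With $d_n=\langle\Phi x^*,x^*-x_n\rangle$, strong monotonicity gives $\langle\Phi x_n,x_n-x^*\rangle\ge\tau\Gamma_n-d_n$. Expanding $\|w_n-x^*-\alpha_ng_n\|^2$ and using (16), we obtain
$$\Gamma_{n+1}\le(1-\tau\alpha_n)\Gamma_n+2\alpha_nd_n-5c\,r_n^2+o(\Lambda_n). \tag{17}$$
We also have
$$\Delta_{n+1}^2\le2r_n^2+2\alpha_n^2\|g_n\|^2\le3r_n^2+o(\Lambda_n). \tag{18}$$

**Step 3. A recursion that controls two consecutive residuals.** Put $Q_n=\Delta_n^2+r_{n-1}^2$ and $E_n=\Gamma_n+cQ_n$. By (17) and (18), there is a nonnegative null sequence $\delta_n$ with
$$E_{n+1}\le(1-\tau\alpha_n)\Gamma_n+2\alpha_nd_n-c\,r_n^2+\delta_n\Lambda_n.$$
Once $\delta_n\le\min\{\tau/2,c/4\}$ and $\tau\alpha_n\le1/2$, this implies
$$E_{n+1}\le\Big(1-\frac{\tau\alpha_n}2\Big)E_n+\alpha_nb_n,\qquad b_n:=2d_n+\delta_n-\frac{c\,(r_n^2+Q_n)}{2\alpha_n}. \tag{19}$$
Since $2d_n\le\frac\tau4E_n+\frac4\tau\|\Phi x^*\|^2$, we get $E_{n+1}\le(1-\tau\alpha_n/4)E_n+M'\alpha_n$ for a constant $M'$. Thus $\{E_n\}$, $\{x_n\}$ and $\{d_n\}$ are bounded.

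**Step 4. The subsequence.** If $\limsup b_n\le0$, then (19) and Lemma 2.2 give $x_n\to x^*$. So if $x_n\not\to x^*$, there are $\epsilon>0$ and an infinite set $\mathcal N$ on which $b_n\ge\epsilon$. We may assume $x_n\rightharpoonup z$ along $\mathcal N$. The definition of $b_n$ gives
$$\langle\Phi x^*,x^*-z\rangle\ge\epsilon/2,\qquad r_n^2+r_{n-1}^2+\Delta_n^2=O(\alpha_n)\quad(n\in\mathcal N).$$
The first relation and (3) show that $z\notin\Omega$. The second gives $h_n=O(\alpha_n)$.

Let $n\in\mathcal N$ and $l\in\{n-1,n\}$. Then $\|x_l-p_l\|\le r_l+\varepsilon_l\Delta_l\to0$. Each of
$$\|p_l-q_l\|,\quad\|q_l-Gq_l\|,\quad\|q_l-y_l\|,\quad\|y_l-z_l\|,\quad\|x_l-s_l\|$$
is at most $r_l$. Since $\Delta_n\to0$, it follows that $v_l-x_n\to0$ and $s_l-x_n\to0$. Finally, Lemma 2.4, the demiclosedness of $I-G$ and Lemma 3.2 show that $z\in\Omega_0$. ∎

**Theorem 3.7.** *Assume (r1)–(r5). Let $S:H\to H$ be uniformly continuous on bounded sets and satisfy (1) for some $\kappa\in[0,1]$. Suppose that $\Omega=\Omega_0\cap\mathrm{Fix}(S)\ne\emptyset$ and*
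$$\rho(1+\kappa)\le1,\qquad\limsup_{n\to\infty}\frac{\theta_n}{\alpha_n}<\frac{\rho\tau}2. \tag{20}$$
*Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the unique solution $x^*$ of the HVI (3).*

*Proof.* Condition (1) implies (2), so $\Omega$ is closed and convex by Theorem 3.5(a).

We verify (15) with $h_n=0$. For large $n$, write $t_n=\rho\tilde v_n+(1-\rho)s_n$, where $\|\tilde v_n-v_n\|\le e_n/\rho$. Put
$$a=\|\tilde v_n-x^*\|^2,\qquad b=\|s_n-x^*\|^2,\qquad d=\|\tilde v_n-s_n\|^2.$$
Apply (1) to $t_n$ and $x^*$. Since $\|t_n-s_n\|^2=\rho^2d$, identity (5) gives
$$\begin{aligned}b&\le(1+2\theta_n)\|t_n-x^*\|^2+\kappa\rho^2d\\&\le\rho a+(1-\rho)b-\rho\big(1-\rho(1+\kappa)\big)d+2\theta_n\max\{a,b\}.\end{aligned}$$
By (20), $b\le a+(2\theta_n/\rho)\max\{a,b\}$, and so $(1-2\theta_n/\rho)b\le a$. Using the inequality
$$(u+e)^2\le(1+e)(u^2+e)\qquad(u,e\ge0), \tag{21}$$
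we obtain
$$\|s_n-x^*\|^2\le\frac{1+e_n/\rho}{1-2\theta_n/\rho}\Big(\|v_n-x^*\|^2+\frac{e_n}\rho\Big).$$
By (20) and $e_n=o(\alpha_n)$, the leading fraction is eventually at most $1+\tau\alpha_n$. This proves (15).

Suppose that $x_n\not\to x^*$, and take $\mathcal N$ and $z$ from Lemma 3.6. For $n\in\mathcal N$ and $l\in\{n-1,n\}$, Step 4 of the algorithm gives $t_l-x_n\to0$ and $V_lt_l=t_l-s_l\to0$. By (10),
$$R_{n-1}x_n\to0\quad\text{and}\quad R_nx_n\to0\qquad(n\in\mathcal N).$$
Lemma 3.4(iv), in setting (B), gives $x_n-Sx_n\to0$ along $\mathcal N$. By Theorem 3.5(b), $z\in\mathrm{Fix}(S)$. This contradicts $z\in\Omega_0\setminus\Omega$. ∎

**Corollary 3.8.** *Under the standing hypotheses of [4, Section 3], Algorithms 3.1 and 3.7 of [4] always converge strongly to the solution of (3), so conditions (4) hold automatically. If $\nu\le1/2$, then Algorithm 3.7 of [4] still converges strongly when $S$ is only asymptotically pseudocontractive and uniformly continuous on bounded sets, with $\theta_n/\alpha_n\to0$ for the sequence in (2). As above, finitely many initial points $t_n$ may be arbitrary.*

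*Proof.* In [4], $f$ is a $\delta$-contraction and $F$ is $\eta$-strongly monotone with Lipschitz constant $L_F\geq\eta$. These constants satisfy
$$\delta<1-\sqrt{1-2\mu\eta+\mu^2L_F^2}\le\mu\eta.$$
So (r4) holds with $\tau=\mu\eta-\delta$. Their condition $\varepsilon_n=O(\alpha_n)$ gives (r5)(ii) with $e_n=0$. The remaining parts of (r1)–(r5) are among their hypotheses.

If $S^n$ is $(1+\theta_n')$-Lipschitz with $\theta'_n=o(\alpha_n)$, then (1) holds with $\kappa=0$ and $\theta_n=\theta_n'+(\theta_n')^2/2$. Apply Theorem 3.7 with $(\chi,\rho)=(\nu,1)$ or $(0,\nu)$. Convergence gives (4), since $\|S^mx_n-x^*\|\le(1+\theta'_m)\|x_n-x^*\|$. For the second claim, take $\kappa=1$ and $(\chi,\rho)=(0,\nu)$. ∎

We next remove uniform continuity. It was needed above because Lemma 3.4 was applied to a moving sequence of points. The second rule keeps each selected exponent in use, with a weight proportional to $\alpha_n$. This lets us pass to the weak limit first and then apply Lemma 3.4 at a single point.

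Let $U_1,U_2,\dots:H\to H$ be continuous, and let $U_j$ satisfy (2) with a null sequence $(\theta^{(j)}_m)_m$. No uniformity in $j$ is assumed. A single mapping $S$ corresponds to $U_j=S$ for all $j$.

Choose indices $j_1,j_2,\dots$ in which every positive integer occurs infinitely often. Then choose positive integers $m_i$, weights $\lambda_i>0$ and integers $N_n\ge0$ such that, with $\vartheta_i=\max\{\theta^{(j_i)}_{m_i},\theta^{(j_i)}_{m_i+1}\}$,
$$\vartheta_i\le\frac14,\qquad\lambda_i\to\infty,\qquad8\sum_{i=1}^\infty\lambda_i\vartheta_i<\tau,\qquad N_n\to\infty,\qquad2\alpha_n\sum_{i=1}^{N_n}\lambda_i\le1. \tag{22}$$
Such a choice always exists. For example, take $\lambda_i=i$ and $N_n=\lfloor(2\alpha_n)^{-1/2}\rfloor$, and take $m_i$ so large that $\vartheta_i\le\min\{1/4,\ \tau4^{-i}/8\}$.

**Algorithm 3.9.** Perform Algorithm 3.1 with Step 4 replaced by the following step.

*Step 4′.* For $1\le i\le N_n$ and $l=0,1$, find $t_{n,i,l}$ with
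$$\big\|2t_{n,i,l}-v_n-U_{j_i}^{m_i+l}t_{n,i,l}\big\|\le e_n,$$
and put
$$s_n=v_n+\alpha_n\sum_{i=1}^{N_n}\sum_{l=0}^1\lambda_i(t_{n,i,l}-v_n).$$

This step is well defined by Lemma 2.3. If $e_n>0$, Lemma 2.5 completes it with finitely many evaluations.

**Theorem 3.10.** *Assume (r1)–(r5) and (22). Let the mappings $U_j:H\to H$ be continuous and asymptotically pseudocontractive, and suppose that $\Omega=\Omega_0\cap\bigcap_j\mathrm{Fix}(U_j)\ne\emptyset$. Then every sequence $\{x_n\}$ generated by Algorithm 3.9 converges strongly to the unique solution $x^*$ of the HVI (3).*

*Proof.* By Theorem 3.5(a), $\Omega$ is closed and convex. Let $J_{i,l}$ and $R_{i,l}$ be the mappings of Lemma 3.3 for $U_{j_i}$ and the exponent $m_i+l$. By (8), $J_{i,l}$ is $\sqrt2$-Lipschitz and
$$\|J_{i,l}v-x^*\|^2\le(1+4\vartheta_i)\|v-x^*\|^2-\|R_{i,l}v\|^2.$$

Let $\bar s_n$ be defined like $s_n$, with $J_{i,l}v_n$ in place of $t_{n,i,l}$. By (22), it is a convex combination of $v_n$ and the points $J_{i,l}v_n$. Therefore
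$$\|\bar s_n-x^*\|^2\le(1+\tau'\alpha_n)\|v_n-x^*\|^2-h_n,$$
where
$$\tau'=8\sum_{i=1}^\infty\lambda_i\vartheta_i<\tau,\qquad h_n=\alpha_n\sum_{i=1}^{N_n}\sum_{l=0}^1\lambda_i\|R_{i,l}v_n\|^2.$$
Each $t_{n,i,l}$ is the image under $J_{i,l}$ of a point within $e_n$ of $v_n$. Hence $\|s_n-\bar s_n\|\le2e_n$. Since $e_n=o(\alpha_n)$ and $\tau'<\tau$, inequality (21) gives (15).

Suppose that $x_n\not\to x^*$, and take $\mathcal N$ and $z$ from Lemma 3.6. Along $\mathcal N$ we have $v_n\rightharpoonup z$. There is also a constant $M$ with $\|v_n-z\|\le M$ and $h_n\le M\alpha_n$ on $\mathcal N$. Because $N_n\to\infty$, each fixed pair $(i,l)$ satisfies
$$\limsup_{n\in\mathcal N}\|R_{i,l}v_n\|\le\epsilon_i:=\sqrt{M/\lambda_i}.$$
By (22), both $\epsilon_i$ and $\vartheta_i$ tend to zero. So (11) gives
$$\|R_{i,l}z\|\le\epsilon_i+\sqrt{\epsilon_iM+2\vartheta_iM^2}\longrightarrow0\qquad(i\to\infty,\ l=0,1).$$
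Fix $j$, and let $i$ run through the infinitely many indices with $j_i=j$. Lemma 3.4(iv), in setting (A), gives $U_jz=z$. As $j$ is arbitrary, this contradicts $z\in\Omega_0\setminus\Omega$. ∎

We do not know whether continuity alone suffices in Theorem 3.5(c), or for the single-power rule of Theorem 3.7.

## 4. Examples

**Example 4.1 (mappings with no Lipschitz or pseudocontractive power).** Let $\varphi_j:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\varphi_1(t)=\sqrt t$ and $\varphi_j=0$ on $[0,1]$ for $j\ge2$. Define $T$ on $\ell^2$ by
$$(Tx)_j=\begin{cases}x_j,&x_j\le0,\\-\varphi_j(x_j),&x_j>0.\end{cases}$$
On a small ball about any point, only a fixed finite set of coordinates can exceed $1$. So $T$ is a continuous self-mapping of $\ell^2$. Each coordinate of $I-T$ is a nondecreasing function of $x_j$, and $T^n=T$. Hence $T$ satisfies (2) with $\theta_n=0$.

On the Hilbert sum of countably many planes, put
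$$K=\bigoplus_{j\ge1}(1-j^{-3})\begin{pmatrix}1&1/j\\0&0\end{pmatrix}.$$
The displayed matrices are idempotent, so
$$\|K^n\|=\sup_j\,(1-j^{-3})^n\sqrt{1+j^{-2}}\longrightarrow1.$$
Thus $K$ is asymptotically nonexpansive. The maximum of $\langle K^nx,x\rangle$ on the unit circle of the $j$-th plane is
$$\tfrac12(1-j^{-3})^n\big(1+\sqrt{1+j^{-2}}\big).$$
For fixed $n$, this exceeds $1$ when $j$ is large. So no power of $K$ is pseudocontractive.

The product $S=T\times K$ is continuous, asymptotically pseudocontractive, and fixes $0$. No power of $S$ is pseudocontractive, and no power is Lipschitz near $0$.

- If $\varphi_j=0$ for $j\ge2$, then $S$ is uniformly continuous and is admissible in Theorem 3.7.
- If $\varphi_j(t)=j\max\{t-1,0\}$ for $j\ge2$, then every power of $S$ is unbounded on the closed ball of radius $2$. This mapping is still admissible in Theorem 3.10.

**Example 4.2 (the bound on $\rho$).** Let $H=C=\mathbb R$. Take $A,B_1,B_2,\Theta_1,\Theta_2$ and $f$ to be zero, and let $F=I$ and $\mu=1$. Let $S_1=-I$ and $S_k=I$ for $k\ge2$. Choose parameters satisfying (r5), with $\varepsilon_n=e_n=0$, $\beta_n=1/2$ and $\alpha_n<1/2$. For $a\ge1$, put
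$$Sx=\begin{cases}x,&x\le0,\\-ax,&x>0.\end{cases}$$
Then $S^n=S$, and all difference quotients of $S$ lie in $[-a,1]$. So (1) holds with $\theta_n=0$ for every $\kappa\ge\kappa_a:=(a-1)/(a+1)$. Here $\Omega=\{0\}$.

In Algorithm 3.1 we have $z_n=W_nx_n=(1-2\xi_1)x_n$. Put
$$b=2(1-\chi)\xi_1-1,\qquad g=\frac{a\rho}{1+(1-\rho)a}.$$
If $b>0$ and $x_n<0$, then $v_n=-bx_n>0$ and $s_n=-gv_n$. Hence
$$x_{n+1}=\Big(\frac12+\Big(\frac12-\alpha_n\Big)gb\Big)x_n.$$
If $gb>1$ and $x_1<0$, it follows that $x_n\to-\infty$.

Now $g>1$ exactly when $\rho(1+\kappa_a)>1$. Given $\kappa\in[0,1]$ and $\rho\in(0,1]$ with $\rho(1+\kappa)>1$, choose $a$ such that $\kappa_a\le\kappa$ and $\rho(1+\kappa_a)>1$. With $\chi=0$ and $\xi_1$ close to $1$, we get $gb>1$. The iteration then diverges although every other hypothesis of Theorem 3.7 holds.

The choice $\rho=1$, $\chi=\nu=1/4$, $\xi_1=5/6$ and $a=5$ gives $gb=5/4$. Thus Algorithm 3.1 of [4], which evaluates $S^n$ explicitly, can diverge for mappings satisfying (2).
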